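# Exact D-Optimal Designs of Every Size for the Rasch Counts Model with Multiple Binary Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Rasch Poisson and Poisson-Gamma counts models with $K$ binary predictors, Graßhoff, Holling and Schwabe characterized by pairwise conditions when the uniform design on the items with at most one feature is locally D-optimal. Their design is approximate, and it can be realized only if $K+1$ divides the number $N$ of observations. We ask what is optimal for the other sample sizes. We prove that, under the same conditions, presenting these items as equally often as possible is exactly D-optimal for every $N\ge K+1$, every $K$ and every degree of overdispersion. If the conditions hold strictly, there are no other optimal designs. The conditions are also necessary whenever the remainder of $N$ modulo $K+1$ is neither $0$ nor $K$.

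**Key Words:** exact optimal design, rounding, Rasch Poisson counts model, Poisson-Gamma model, item response theory

## 1 Introduction

The Rasch Poisson counts model (Rasch, 1960) describes test scores that are counts, such as the number of tasks solved in a fixed time. The expected score is the product of the ability of the respondent and the easiness of the item. For rule-based items, easiness is explained by binary features that indicate which cognitive operations are required. A calibration study estimates the effects of these features.

Graßhoff, Holling and Schwabe (2018) showed that, when the effects are strong enough, such a study should use only the basic item and the $K$ items with a single feature, each in proportion $1/(K+1)$. An actual study, however, has a given number $N$ of respondents. For example, with three features and six respondents one might choose between

$$
\mathbf D_1=\begin{pmatrix}1&0&0&0\\1&1&0&0\\1&0&1&0\\1&0&0&1\\1&0&0&0\\1&1&0&0\end{pmatrix}
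\qquad\text{and}\qquad
\mathbf D_2=\begin{pmatrix}1&0&0&0\\1&1&0&0\\1&0&1&0\\1&0&0&1\\1&1&1&0\\1&1&0&1\end{pmatrix}.
$$

Rows are items, and the first column is the intercept. The design $\mathbf D_1$ repeats two items, whereas $\mathbf D_2$ uses the two spare observations for items with two features. In the Poisson model, the determinant of the information under $\mathbf D_2$ is $0.882$ times that under $\mathbf D_1$ if each feature multiplies the easiness by $0.4$. It is $1.125$ times as large if the factor is $0.5$. When is repetition the best choice among all designs of the same size?

Approximate design theory does not answer this. Take, for instance, a model whose regression vectors are the unit vectors of the plane. Two orthogonal vectors support an optimal approximate design. With three observations, repeating one of them gives determinant $2$, while three equally spaced directions give $9/4$.

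The closest general work is that of Gaffke (1987), who gave sufficient conditions for the exact optimality of designs with minimal support. Gaffke and Krafft (1982) solved the exact problem for quadratic regression. Rounding procedures bound the loss of efficiency (Pukelsheim & Rieder, 1992), and algorithms treat individual instances (Sagnol & Harman, 2015; Yang & Mandal, 2015). The analytical results for Poisson regression with several predictors by Russell, Woods, Lewis and Eccleston (2009), Kahle, Oelbermann and Schwabe (2016) and Freise, Graßhoff, Röttger and Schwabe (2021) concern approximate designs. We know of no result that gives the exact optimum in the present model for all $K$ and $N$.

We show that repetition is exactly optimal, for all sample sizes, on the whole parameter region found by Graßhoff et al. (2018). Sections 2 and 3 introduce the model and the design problem. Section 4 contains the results and Section 5 a short discussion. All proofs are in the appendix.

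## 2 The Rasch counts model

An item is described by $\mathbf x\in\{0,1\}^K$, where $K\ge2$. Its easiness is $\sigma=\exp(\mathbf f(\mathbf x)^\top\boldsymbol\beta)$, with $\mathbf f(\mathbf x)=(1,x_1,\dots,x_K)^\top$ and $\boldsymbol\beta=(\beta_0,\dots,\beta_K)^\top$. Thus there are $p=K+1$ parameters. Features do not make an item easier, so $\beta_k\le0$ for $k\geq1$. We write $z_k=\exp(-\beta_k)\ge1$.

Given the ability $\theta$, the score is Poisson distributed with mean $\theta\sigma$. In the Poisson-Gamma model, $\theta$ has a Gamma distribution with shape $a$ and scale $b$. The Poisson model with a common known ability is the limit $b\to0$ with $ab$ fixed. Each respondent receives one item, and the scores are independent.

## 3 Information and design

One observation at $\mathbf x$ contributes the information $\mathbf f(\mathbf x)\mathbf f(\mathbf x)^\top\,ab/(b+1/\sigma)$. Constant factors do not affect the comparison of designs. We may therefore put $\beta_0=0$, after replacing $b$ by $b\exp(\beta_0)$. Identifying an item with its set $S$ of features, we use the standardized inverse weights

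$$
q(S)=\frac{b+\prod_{k\in S}z_k}{b+1},\qquad b\ge0 .
$$

We abbreviate $q_0=q(\emptyset)=1$, $q_k=q(\{k\})$ and $q_{jk}=q(\{j,k\})$.

An exact design of size $N$ is a list $\xi=(S_1,\dots,S_N)$ of items, with repetitions allowed. It is locally D-optimal if it maximizes the determinant of $\mathbf M(\xi)=\sum_i\mathbf f(S_i)\mathbf f(S_i)^\top/q(S_i)$ among all such lists. Throughout,

$$N=rp+s,\qquad r\ge1,\quad 0\le s\le K .$$

Call an item *simple* if $|S|\le1$ and *compound* otherwise. A design is *balanced* if it presents $s$ of the $p$ simple items $r+1$ times and the others $r$ times.

It is convenient to take the simple items as coordinates. With unit vectors $\mathbf e_0,\dots,\mathbf e_K$, put

$$
\mathbf v(S)=q(S)^{-1/2}\Big((|S|-1)\,\mathbf e_0+\sum_{k\in S}\sqrt{q_k}\,\mathbf e_k\Big).
$$

This is a fixed linear transform of $\mathbf f(S)/\sqrt{q(S)}$, and

$$
\Delta(\xi):=\det\sum_{i=1}^N\mathbf v(S_i)\mathbf v(S_i)^\top=q_1\cdots q_K\,\det\mathbf M(\xi).
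$$

The simple items have the vectors $-\mathbf e_0,\mathbf e_1,\dots,\mathbf e_K$. Hence every balanced design has $\Delta=r^{p-s}(r+1)^s$.

## 4 Exact optimal designs for the Rasch counts model with binary predictors

Theorem 1 of Graßhoff et al. (2018) states that the uniform approximate design on the simple items is locally D-optimal if and only if

$$
q_0+q_j+q_k\le q_{jk}\qquad\text{for all }1\le j<k\le K. \tag{1}
$$

Equivalently, $(z_j-1)(z_k-1)\ge2(b+1)$, or $\|\mathbf v(\{j,k\})\|\le1$. For exact designs their theorem gives $\Delta\le(N/p)^p$, which the balanced design attains only if $s=0$. At $N=3p/2$, the bound exceeds the value of the balanced design by the factor $(9/8)^{p/2}$.

We start with a lemma that closes this gap for a special class of matrices. It does not depend on the form of the weights.

**Lemma 1.** *Let $\mathbf V=\mathbf A\mathbf G\mathbf B$ be an $N\times p$ matrix whose rows have length at most one. Suppose that $\mathbf A$ and $\mathbf B$ are diagonal, and that all entries and all $p\times p$ minors of $\mathbf G$ lie in $\{0,\pm1\}$. Then $\det(\mathbf V^\top\mathbf V)\le r^{p-s}(r+1)^s$.*

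The hypothesis fails in our model as soon as $K\ge3$. The items $\emptyset,\{1,2\},\{1,3\},\{2,3\}$ already give a minor of absolute value $2$, and much larger minors occur as $K$ grows. The main result shows that the conclusion nevertheless holds.

**Theorem 1.** *In the Poisson and Poisson-Gamma Rasch counts models with $K\ge2$ binary predictors and $\beta_1,\dots,\beta_K\le0$, assume (1). Then, for every $N\ge K+1$, every balanced design is locally D-optimal among all exact designs of size $N$. If all inequalities in (1) are strict, the balanced designs are the only optimal designs.*

The next theorem shows that (1) cannot be weakened.

**Theorem 2.** *Suppose that a balanced design of size $N>K+1$ is locally D-optimal.*

*(a) If $1\le s\le K-1$, then (1) holds.*

*(b) For any $s$, we have $q_0+q_j+q_k\le\frac{n}{n-1}\,q_{jk}$ for all $j<k$, where $n=\lceil N/p\rceil$.*

Thus, for $1\le s\le K-1$, the region of exact optimality does not depend on $N$. The two theorems also give the following characterization.

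**Corollary 1.** *The following statements are equivalent.*

1. *The uniform approximate design on the simple items is locally D-optimal.*
2. *The balanced designs are exactly D-optimal for $N=K+2$.*
3. *They are exactly D-optimal for infinitely many $N$.*
4. *They are exactly D-optimal for every $N\ge K+1$.*

In the Poisson model with equal effects, (1) says that each feature multiplies the easiness by at most $\sqrt2-1\approx0.414$. The design $\mathbf D_1$ is therefore optimal precisely up to this value.

## 5 Discussion

Under (1), the sample size need not be known in advance. If the simple items are assigned to arriving respondents in cyclic order, the design is exactly D-optimal at every stage from $N=K+1$ onwards. The same designs are optimal throughout the region (1). Hence they also maximize the expected log-determinant under any prior on that region for which the expectation exists.

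We have not determined the full region of optimality for the remainders $s=0$ and $s=K$. It contains the region (1), and Theorem 2(b) gives an outer bound that tends to (1) as $N$ grows. For $s=0$ the inclusion is proper. Indeed, under (1) the value $\Delta=r^p$ forces $\sum_i\mathbf v(S_i)\mathbf v(S_i)^\top=r\mathbf I$, by the inequality of the arithmetic and geometric means. This excludes compound items even on the boundary of (1), so by continuity the balanced design remains optimal slightly beyond it.

Models with interactions, and respondents with unequal known abilities, are not covered by our results.

## Appendix: Proofs

The tools are standard: the Cauchy–Binet formula, randomized rounding, a convexity argument in the spirit of Elfving (1952), and the lemma of Hoeffding (1963).

### Proof of Lemma 1

Let $I$ be a set of $p$ rows with $\det\mathbf V_I\neq0$. Then $|\det\mathbf G_I|=1$, so every nonzero term in the Leibniz expansion of $\det\mathbf V_I$ has absolute value $|\det\mathbf V_I|$. Hence $(\det\mathbf V_I)^2$ is at most the permanent of $(v_{ij}^2)_{i\in I,\,j}$.

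Assign the rows independently to columns, row $i$ going to column $j$ with probability $v_{ij}^2$ and to no column with the remaining probability. Let $Y_j$ be the number of rows assigned to column $j$. The permanents, summed over all $I$, equal $\mathrm E\prod_jY_j$. By the Cauchy–Binet formula,

$$\det(\mathbf V^\top\mathbf V)\le\mathrm E\prod_jY_j\le r^{p-s}(r+1)^s,$$

because the $Y_j$ are nonnegative integers with sum at most $N$. $\square$

### Proof of Theorem 1

We have to show that $\Delta(\xi)\le r^{p-s}(r+1)^s$. Put $c=b+1\ge1$ and $u_k=(z_k-1)/c$. Then $q_k=1+u_k$, and (1) reads $cu_ju_k\ge2$. For disjoint sets $A$ and $B$,

$$
q(A\cup B)=q(A)+q(B)-1+c\,(q(A)-1)(q(B)-1). \tag{2}
$$

**Step 1: Reduction of the parameters.** By the Cauchy–Binet formula, $\Delta(\xi)$ is a sum of terms $(\det\mathbf F_I)^2\prod_kq_k\big/\prod_{i\in I}q(S_i)$. Here $I$ runs over the sets of $p$ observations, and $\mathbf F_I$ is their design matrix. In a nonzero term every feature occurs in some item. The derivative of the logarithm of such a term with respect to $\log z_k$ is

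$$
\frac{z_k}{b+z_k}-\sum_{i\in I:\,k\in S_i}\frac{\prod_{j\in S_i}z_j}{b+\prod_{j\in S_i}z_j}\le0. \tag{3}
$$

The inequality is strict if $k$ occurs in two of the items. Thus $\Delta(\xi)$ is nonincreasing in each $u_k$.

Order the features so that $u_1\le\dots\le u_K$. Lower $u_3,\dots,u_K$ to $u_2$, and lower $u_1$ to $2/(cu_2)$. This preserves (1), so we may assume

$$
u_2=\dots=u_K=u=\lambda u_1,\qquad \lambda\ge1,\qquad cu^2=2\lambda .
$$

In particular, $u\le\sqrt{2\lambda}$.

**Step 2: Removal of items with four or more features.** For positive semidefinite $\mathbf W$, we have $\det(\mathbf W+\mathbf v\mathbf v^\top)=\det\mathbf W+\mathbf v^\top\operatorname{adj}(\mathbf W)\mathbf v$, which is convex and even in $\mathbf v$. So if $\mathbf v=\sum_i\gamma_i\mathbf w_i$ with $\sum_i|\gamma_i|\le1$, then $\mathbf v$ can be replaced by one of the $\mathbf w_i$ without decreasing the determinant.

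Let $S$ be the disjoint union of $A$ and $B$, with $|A|,|B|\ge2$. Write $Q=q(A)$ and $Q'=q(B)$. Then

$$\sqrt{q(S)}\,\mathbf v(S)=\sqrt Q\,\mathbf v(A)+\sqrt{Q'}\,\mathbf v(B)-\mathbf v(\emptyset).$$

By (2), the inequality $\sqrt{q(S)}\ge\sqrt Q+\sqrt{Q'}+1$ is equivalent to $c(\sqrt Q-1)(\sqrt{Q'}-1)\ge2$. The latter holds because (1) gives

$$Q,Q'\ge3+2\sqrt{2/c}\ge\big(1+\sqrt{2/c}\big)^2.$$

Hence $S$ can be replaced by a smaller item. We may assume that all items have at most three features.

**Step 3: The case $\lambda\ge6$.** For $k\ge2$, introduce the auxiliary unit vector $\mathbf g_k=(\mathbf e_0+\sqrt{q_k}\,\mathbf e_k)/\sqrt{2+u}$. Suppose that $S$ contains two features other than $1$. Let $k$ be one of them, and put $U=q(S\setminus\{k\})-1\ge u$. Then

$$\sqrt{q(S)}\,\mathbf v(S)=\sqrt{1+U}\,\mathbf v(S\setminus\{k\})+\sqrt{2+u}\,\mathbf g_k .$$

By (2), the replacement of Step 2 applies if

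$$cuU\ge2+2\sqrt{(1+U)(2+u)} .$$

Dividing by $U$ shows that it suffices to check $U=u$. There the left side is $2\lambda$, and the right side is at most $5+2u\le5+2\sqrt{2\lambda}\le2\lambda$.

After repeated replacement, only the vectors of the simple items, the vectors $\mathbf v(\{1,k\})$ and the $\mathbf g_k$ remain. All have length at most one. Up to row and column scaling they are $\mathbf e_j$, $\mathbf e_0+\mathbf e_1+\mathbf e_k$ and $\mathbf e_0+\mathbf e_k$.

Up to sign and a unimodular change of coordinates, these rows are the linear forms

$$\beta_0,\quad\beta_0+\beta_1,\quad\beta_0+\beta_k,\quad\beta_0+\beta_1+\beta_k,\quad\beta_k\qquad(k\ge2).$$

In the coordinates $\beta_0,\ \beta_0+\beta_1,\ -\beta_2,\dots,-\beta_K$, each form has at most one coefficient $+1$, at most one coefficient $-1$, and no other nonzero coefficient. Such a matrix is totally unimodular, being part of the incidence matrix of a directed graph. Lemma 1 now gives the bound.

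**Step 4: The case $\lambda\le6$, splitting the determinant.** Fix $r$ and put

$$\varepsilon=1/r,\qquad L=\log(1+\varepsilon)\le\log2,\qquad\alpha=L/3,\qquad\psi(n)=\log r+(n-r)L .$$

By concavity, $n\le\exp\psi(n)$ for all integers $n\ge0$. Let $n_0,\dots,n_K$ be the numbers of copies of the simple items. We prove, for designs of *any* size with at most three features per item, that

$$
\log\Delta\le\sum_{j=0}^K\psi(n_j)+L\cdot\#\{\text{compound items}\}. \tag{4}
$$

Items are counted with multiplicity. For size $rp+s$, the right side is $\log\big(r^{p-s}(r+1)^s\big)$, as required.

Call a feature *shared* if it occurs in at least two compound items, and *private* otherwise. We may assume that $\mathbf W=\sum_i\mathbf v(S_i)\mathbf v(S_i)^\top$ is nonsingular.

If $n_j>r$, deleting one copy multiplies $\Delta$ by $1-(\mathbf W^{-1})_{jj}\ge1-1/n_j\ge e^{-L}$. If $j$ is private and $n_j<r$, then $W_{jj}\le r$, and adding one copy multiplies $\Delta$ by $1+(\mathbf W^{-1})_{jj}\ge e^{L}$. So it suffices to prove (4) when $n_j\le r$ for all $j$, with equality for private features.

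For a compound item $S$ with vector $\mathbf v$, let $w_S=v_0^2$ and $x_{Sj}=v_j^2$ for $j\geq 1$. Let $\ell_S$ and $x_S$ be the sums of $x_{Sj}$ over its private and its shared features, respectively. Let $m_S$ be its number of shared features. We bound the determinant in three stages.

*Private features.* Distinct compound items have disjoint sets of private features. Taking a Schur complement therefore gives

$$
\Delta=r^{\#\text{private}}\prod_S(1+\varepsilon\ell_S)\cdot\det\widetilde{\mathbf W},\qquad
\widetilde{\mathbf W}=\operatorname{diag}(n_j)+\sum_S\frac{\tilde{\mathbf v}(S)\tilde{\mathbf v}(S)^\top}{1+\varepsilon\ell_S}. \tag{5}
$$

Here $S$ runs over the compound items, and the tilde denotes restriction to coordinate $0$ and the shared features.

*Coordinate $0$.* Let $\mathbf C$ be the block of $\widetilde{\mathbf W}$ on the shared features. For any vector $\mathbf a$ with $a_0=1$, we have $\det\widetilde{\mathbf W}\le\det\mathbf C\cdot\mathbf a^\top\widetilde{\mathbf W}\mathbf a$. Choose $a_j=-\alpha/\sqrt{q_j}$ for shared $j$. Then

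$$
\mathbf a^\top\widetilde{\mathbf W}\mathbf a=n_0+\sum_{j\text{ shared}}\frac{n_j\alpha^2}{q_j}+\sum_S\frac{t_S}{1+\varepsilon\ell_S},
\qquad t_S=w_S\Big(1-\frac{m_S\,\alpha}{|S|-1}\Big)^2 .
$$

Every summand after $n_0$ lies in $[0,1]$. For numbers $y_i\in[0,1]$ we have $n_0+\sum_iy_i\le e^{\psi(n_0)}\prod_i(1+\varepsilon y_i)$, since both sides are affine in each $y_i$ and the inequality holds for $y_i\in\{0,1\}$. Using $n_j\le r$, we obtain

$$
\log\mathbf a^\top\widetilde{\mathbf W}\mathbf a\le\psi(n_0)+\sum_{j\text{ shared}}\frac{L^2}{9q_j}+\sum_S\log\Big(1+\frac{\varepsilon t_S}{1+\varepsilon\ell_S}\Big). \tag{6}
$$

*Shared features.* Define $h(t)=\log(1+\varepsilon t)-Lt=\log(1-t+te^L)-Lt$. As a function of $L$, it vanishes at $0$ together with its first derivative. Its second derivative is $\pi(1-\pi)$, where $\pi=te^L/(1-t+te^L)\ge t$. This gives Hoeffding's bound and a refinement:

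$$
h(t)\le\frac{L^2}8\ \text{ on }[0,1],\qquad h(t)\le\frac{L^2t(1-t)}2\le L^2(0.245-0.2t)\ \text{ on }[\tfrac12,1]. \tag{7}
$$

Since $1/L\in[r,r+1]$, it follows that $-1-\log L=\psi(0)+h(1/L-r)\le\psi(0)+L^2/8$.

Let each shared feature *select* exactly two of the compound items containing it. Let $E$ consist of the two-feature items selected by both their features. Define the symmetric matrix $\mathbf O$, with zero diagonal, by letting $O_{jk}$ be the sum of $\sqrt{x_{Sj}x_{Sk}}$ over the copies of $S=\{j,k\}$ in $E$.

Entrywise, $0\le\mathbf O\le\mathbf C$. Each $\sqrt{x_{Sj}x_{Sk}}$ is at most $1/2$, so the row sums of $\mathbf O$ are at most one. Hence $\mathbf Z=(L/2)\mathbf O$ has spectral radius below $0.35$. Since $-\log(1-t)\le t+\frac23t^2$ for $t\le0.35$, we have, in the Frobenius norm,

$$-\log\det(\mathbf I-\mathbf Z)\le\tfrac16L^2\|\mathbf O\|^2,\qquad L\operatorname{tr}(\mathbf Z\mathbf C)\ge\tfrac12L^2\|\mathbf O\|^2 .$$

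Also $\|\mathbf O\|^2\ge2\sum_{S\in E}x_{Sj}x_{Sk}$. Apply the inequality $\log\det\mathbf C\le\operatorname{tr}(\mathbf X\mathbf C-\mathbf I)-\log\det\mathbf X$ with $\mathbf X=L(\mathbf I-\mathbf Z)$. It yields

$$
\log\det\mathbf C\le\sum_{j\text{ shared}}\Big(\psi(n_j)+\frac{L^2}8\Big)+\sum_S\frac{Lx_S}{1+\varepsilon\ell_S}-\frac23L^2\sum_{S\in E}x_{Sj}x_{Sk}. \tag{8}
$$

Now combine (5), (6) and (8). Divide the amount $L^2/8+L^2/(9q_j)$ of each shared feature equally between the two items that it selects. This gives $\log\Delta\le\sum_j\psi(n_j)+\sum_S\Gamma_S$, where

$$
\Gamma_S=\log\big(1+\varepsilon(\ell_S+t_S)\big)+\frac{Lx_S}{1+\varepsilon\ell_S}
+L^2\sum_{j\text{ selects }S}\Big(\frac1{16}+\frac1{18q_j}\Big)-\frac23L^2x_{Sj}x_{Sk}\,1_{\{S\in E\}} .
$$

It remains to prove $\Gamma_S\le L$ for every compound item. We drop the index $S$ and write $R=(L-\Gamma)/L^2$. If $m=0$, then $\Gamma=\log(1+\varepsilon\|\mathbf v\|^2)\le L$, since $\|\mathbf v\|\le1$ by (1) for two features and by (13) below for three. So let $m\ge1$.

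The following estimates hold for $0<L\le\log2$:

$$
\begin{gathered}
1/L\ge1.44,\qquad(2\alpha-\alpha^2)/L\ge0.589,\qquad(1-\alpha)^2\ge0.59,\\
\varepsilon(1-L/2)\le L,\qquad\varepsilon(1-2L/3)^2\le L-\tfrac56L^2,\qquad L(r+0.634)\le1/0.88 .
\end{gathered} \tag{9}
$$

The fourth is $e^L\le(2+L)/(2-L)$. The fifth follows by multiplying out $\varepsilon\le L(1+L/2+2L^2/9)$. The sixth follows from $Lr=L/(e^L-1)\le1-L/2+L^2/12$.

**Step 5: Items with two features.** For $S=\{j,k\}$, the squared coordinates are $w=1/q_{jk}$, $x=q_j/q_{jk}$ and $y=q_k/q_{jk}$. Put $\kappa=1-x-y$. By (1) and (2),

$$xy\le w\le\min(\kappa,x,y).$$

Let $\tau=\max(x,y,\frac12)$. If $\tau>\frac12$, the item contains feature $1$, and the larger coordinate belongs to the other feature. Thus $\tau=(1+u)/(3+u+u_1)$. From $u\le6u_1$ and $u\le\sqrt{12}$ we obtain

$$
\tau\le\frac{1+u}{3+7u/6}\le0.634,\qquad\text{and}\qquad \tau>0.55\ \Longrightarrow\ u_1>0.3. \tag{10}
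$$

The implication uses $\tau\le(1+6u_1)/(3+7u_1)$. Moreover, since $2w\le\kappa+y=1-x$,

$$
x=\tau\ \Longrightarrow\ \frac1{q_j}=\frac wx\le\frac{1-\tau}{2\tau}. \tag{11}
$$

The function $\varphi(\tau)=\tau(1-\tau)/(1+\tau)$ is concave, and it decreases for $\tau\ge\sqrt2-1$. Its relevant values are $\varphi(0.5)=1/6$, $\varphi(0.55)>0.1596$ and $\varphi(0.634)>0.142$. We claim that

$$
A\kappa+Bxy\ge(A+B)\,\varphi(\tau)\qquad\text{whenever }A\ge B\tau\ge0. \tag{12}
$$

Indeed, the left side is nonincreasing in $x$ and $y$ on $[0,\tau]^2$. Increase $x$ and $y$ within this square until $x+y+xy=1$. At that point $\kappa=xy=\varphi(\max(x,y))$ and $\max(x,y)\in[\sqrt2-1,\tau]$, which proves (12).

*Both features shared.* Here $\ell=0$. By (9), $\log(1+\varepsilon t)\le\kappa(L-\frac56L^2)$. If at most one feature selects the item, (12) with $B=0$ gives

$$R\ge\tfrac56\kappa-\tfrac1{16}-\tfrac1{18}\ge\tfrac56\cdot0.142-\tfrac{17}{144}>0 .$$

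If both select it, then

$$R\ge\tfrac56\kappa+\tfrac23xy-\tfrac18-\tfrac1{18}\Big(\frac1{q_j}+\frac1{q_k}\Big)\ge\tfrac32\varphi(\tau)-\tfrac18-\tfrac1{18}\Big(\frac1{q_j}+\frac1{q_k}\Big).$$

For $\tau=\frac12$, this is at least $\frac14-\frac18-\frac19>0$. For $\tau>\frac12$, by (11) it is at least

$$\tfrac32\varphi(\tau)-\tfrac18-\tfrac1{18}-\frac{1-\tau}{36\tau}.$$

This concave function exceeds $0.016$ at both $\tau=0.5$ and $\tau=0.634$.

*Feature $j$ shared, feature $k$ private.* Here $\ell=y$ and $\ell+t\le\zeta:=y+\kappa(1-\alpha)^2\le1$. Write $\log(1+\varepsilon\zeta)=L\zeta+h(\zeta)$. Then

$$L-\Gamma\ge L\kappa(2\alpha-\alpha^2)+\frac{Lxy}{r+y}-h(\zeta)-L^2\Big(\frac1{16}+\frac1{18q_j}\Big),$$

and (9) gives

$$R\ge0.589\,\kappa+0.88\,xy-\frac{h(\zeta)}{L^2}-\frac1{16}-\frac1{18q_j}.$$

We distinguish three cases, using (7) and (12) in each.

* If $\tau=\frac12$, then $R\ge1.469/6-\frac3{16}-\frac1{18}>0.001$.

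* If $\tau=x>\frac12$, then (11) gives $R\ge1.469\,\varphi(\tau)-\frac3{16}-(1-\tau)/(36\tau)$. This concave function exceeds $0.005$ at both $\tau=0.5$ and $\tau=0.634$.

* If $\tau=y>\frac12$, then $j=1$ and $\zeta\ge\tau+0.59\kappa>\frac12$. The second bound in (7) gives
$$R\ge0.707\,\kappa+0.88\,xy+0.2\,\tau-0.3075-\frac1{18q_1}\ge H(\tau)-\frac1{18q_1},$$
where $H(\tau)=1.587\,\varphi(\tau)+0.2\,\tau-0.3075$ is concave. We have $H(0.5)=0.057$, $H(0.55)>0.0557$ and $H(0.634)>0.0446$. For $\tau\le0.55$ this suffices, as $1/18<0.0556$. For $\tau>0.55$, (10) gives $q_1>1.3$, so $1/(18q_1)<0.0428$.

**Step 6: Items with three features.** Let the features be $i,j,k$, and put $\Sigma=u_i+u_j+u_k$ and $P=c^2u_iu_ju_k$. By (1), $P$ is at least twice each of $u_i,u_j,u_k$, so $\Sigma\le\frac32P$. Multiplying the three pairwise conditions gives $P^2\ge8$. Furthermore,

$$q(S)\ge7+\Sigma+P,\qquad w=\frac4{q(S)},\qquad\ell+x=\frac{3+\Sigma}{q(S)} .$$

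Since $7+\Sigma\le4P$ and $2\Sigma\le3P$, the quantity $\delta=1-\|\mathbf v\|^2$ satisfies

$$
\delta\ge\tfrac15,\qquad\delta+w=1-\ell-x\ge\tfrac25. \tag{13}
$$

Each selecting feature contributes at most $\frac{17}{144}L^2$ to $\Gamma$. For $m=1$ or $m=2$, (7) gives

$$R\ge\frac{\delta+w-t}L-\frac18-\frac{17m}{144}.$$

For $m=3$ we have $\ell=0$, and (9) gives $\log(1+\varepsilon t)\le\varepsilon w(1-L/2)^2\le wL(1-L/2)$. Using (9) and (13), we obtain

$$
\begin{aligned}
m=1:&\quad R\ge1.44\,\delta-0.244\ge0.288-0.244>0,\\
m=2:&\quad R\ge1.44\,\delta+0.589\,w-0.362\ge0.405-0.362>0,\\
m=3:&\quad R\ge1.44\,\delta+0.5\,w-0.355\ge0.388-0.355>0 .
\end{aligned}
$$

This proves (4), and with it the optimality of the balanced designs.

**Step 7: Uniqueness.** Return to the original parameters and suppose that (1) holds strictly. Let $\xi$ be a nonsingular design containing a compound item. That item belongs to some set of $p$ items with nonsingular design matrix. At most one of these items is empty, so together they contain at least $K+1$ occurrences of features. Some feature therefore occurs twice.

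By (3), lowering all $z_k$ slightly increases $\Delta(\xi)$ strictly, while (1) continues to hold. Hence $\Delta(\xi)<r^{p-s}(r+1)^s$ at the original parameters. A design consisting only of simple items has $\Delta=\prod_jn_j$, which is maximal only if the design is balanced. $\square$

### Proof of Theorem 2

Fix $j<k$ and let $\mathbf v=\mathbf v(\{j,k\})$, so that $\|\mathbf v\|^2=(q_0+q_j+q_k)/q_{jk}$.

(a) Present every simple item $r$ times. Add one copy each of $s-1\le K-2$ one-feature items other than $\{j\}$ and $\{k\}$, and add the item $\{j,k\}$. This design has size $N$ and

$$\Delta=r^{p-s}(r+1)^{s-1}\big(r+\|\mathbf v\|^2\big).$$

It is better than the balanced designs if $\|\mathbf v\|>1$.

(b) In a balanced design, replace one copy of an item occurring $n$ times by $\{j,k\}$. This multiplies $\Delta$ by at least $\frac{n-1}n\big(1+\|\mathbf v\|^2/n\big)$. Optimality therefore requires $\|\mathbf v\|^2\le n/(n-1)$. $\square$

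### Proof of Corollary 1

Statement 1 is equivalent to (1) by Theorem 1 of Graßhoff et al. (2018). By our Theorem 1, condition (1) implies statement 4, which implies statements 2 and 3. Statement 2 implies (1) by Theorem 2(a). Statement 3 implies (1) by letting $n\to\infty$ in Theorem 2(b). $\square$
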